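\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbb{C}}
\def\E{\mathbf{E}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The number of determinants for the overlaps]{A sharp lower bound on the number of determinants\\ for the overlaps of P\'olya ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the induced spherical unitary ensemble, the $k$-th conditional expectation of an eigenvector overlap is a single determinant. We find how many determinants are needed for an arbitrary bi-unitarily invariant $N\times N$ matrix with eigenvalue density proportional to $|\Delta_N|^2\prod_j w(|z_j|^2)$. Let $h(a)=\int x^aw(x)\,dx$, and let $d$ be the degree of $h(a+1)/h(a)$, with $d=\infty$ if this function is not rational. For $N\ge3$ ($N\geq4$ for the off-diagonal overlap), the minimal number of determinants with kernels of orthogonal polynomial type is exactly $d$. With arbitrary kernels of the same rank, it is at least $(d+3)/4$. In particular, one determinant suffices only for the induced Ginibre, spherical and truncated unitary weights, up to scaling and inversion. In an example with $d=2$, even the scaling limit at the origin has no Hermitian correlation kernel.
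\end{abstract}

\maketitle

\section{Introduction}

The overlaps of left and right eigenvectors measure the sensitivity of the spectrum of a non-normal matrix. Chalker and Mehlig \cite{CM} showed that, for the complex Ginibre ensemble, their expectation given all the eigenvalues is a product over the eigenvalues. Starting from this formula, Akemann, Tribe, Tsareas and Zaboronski \cite{ATTZ} proved that the expectation given $k$ eigenvalues has a determinantal structure. Dubach \cite{D1} found product formulas for the spherical and truncated unitary ensembles; see also \cite{D2}. Noda obtained the determinantal structure and its scaling limits for the induced Ginibre ensemble \cite{N1} and for the induced spherical ensemble \cite{N2}. The concluding section of \cite{N2} suggests that the method carries over to models with a radially symmetric potential.

In this note, we determine how far this structure extends. We consider all bi-unitarily invariant matrices whose eigenvalues form a determinantal Coulomb gas with a radial weight $w$. The answer is governed by the degree $d$ of the ratio of consecutive moments of $w$. For $N\geq3$ ($N\geq 4$ off the diagonal), the conditional overlaps are a sum of $d$ determinants of the kind used in \cite{ATTZ,N1,N2}, and of no fewer. Arbitrary kernels of the same rank can save at most a factor of four. Thus the spherical weight, together with its Ginibre and truncated unitary relatives, exhausts the cases with one determinant. A product of $d$ Ginibre matrices needs $d$ determinants, and for the potential $|z|^4$ no finite number is enough. We also give an example in which the failure survives in the microscopic limit.

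Let us compare this with earlier work. Kieburg and K\"osters \cite{KK1} showed that the eigenvalue density of a bi-unitarily invariant ensemble determines the matrix density, so it must determine the overlaps. Formulas for the overlaps of general bi-unitarily invariant matrices have been derived at large $N$ and on the macroscopic scale \cite{BNST,NT,Bou}. For products of Ginibre matrices, exact expressions for small $N$ are given in \cite{BSV}. The distribution of the diagonal overlap was found in \cite{BD}, and its universality for matrices with independent entries is proved in \cite{O}. We are not aware of an earlier lower bound on the number of determinants, or of a converse to the product formulas.

The proof has two parts. First, a differential identity for the Schur form gives the quenched overlaps for every weight. The outcome can be regarded as a multiplicative counterpart of the formulas for mixed resolvent traces in \cite{EP}. Second, we view the overlap as a kernel in two of the remaining eigenvalues. A sum of few determinants makes the rank of this kernel small. On the other hand, its Mellin transform is a kernel of divided differences, whose rank is finite only for rational functions, as in L\"owner's work \cite{L}.

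\subsubsection*{Organisation of this paper}
Section~\ref{S2} introduces the ensembles and the number to be bounded. Section~\ref{S3} contains the results. In Section~\ref{S4}, we derive the finite $N$ formulas. In Section~\ref{S5}, we prove the lower bounds and study the limiting example. Section~\ref{S6} lists the questions that remain.

\section{Preliminaries}\label{S2}

We write $dA(z)=d^2z/\pi$, $x_k=|z_k|^2$, $\vartheta=x\partial_x$, and $\Delta_N$ for the Vandermonde determinant. The Mellin transform is $\widehat\varphi(a)=\int_0^\infty x^a\varphi(x)\,dx$, and likewise in several variables. Eigenvalues are listed in uniformly random order.

\subsection{P\'olya ensembles}
Let $N\ge3$. An $N\times N$ random matrix $G$ is \emph{bi-unitarily invariant} if $UGV$ has the law of $G$ for all unitary $U,V$. We call it a \emph{P\'olya ensemble} with weight $w\geq0$ if, in addition, its eigenvalues have the density
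\begin{equation}\label{jpdf}
\frac1{Z_N}|\Delta_N(\boldsymbol z)|^2\prod_{k=1}^Nw(x_k),\qquad Z_N=N!\prod_{j=0}^{N-1}h(j),\qquad h=\widehat w.
\end{equation}
We assume no regularity of $w$, and $G$ itself need not have a density. The function $h$ is finite and strictly log-convex on $[0,N-1]$. Hence
\[
r(a)=\frac{h(a+1)}{h(a)},\qquad 0<a<N-2,
\]
is analytic and strictly increasing. If $r$ is rational, we write $r=P/Q$ with coprime real polynomials and put $d=\max(\deg P,\deg Q)$. Otherwise we put $d=\infty$.

The induced Ginibre, spherical and truncated unitary ensembles have the weights
\begin{equation}\label{classical}
x^Le^{-x},\qquad x^L(1+x)^{-n-L-1},\qquad x^L(1-x)_+^{M-1}\quad(M>0).
\end{equation}
Their ratios $r(a)$ are $a+L+1$, $\frac{a+L+1}{n-a-1}$ and $\frac{a+L+1}{a+L+M+1}$, so $d=1$. Replacing $G$ by $G^{-1}$ replaces $w(x)$ by $x^{-N-1}w(1/x)$. Multiplying independent P\'olya ensembles multiplies their functions $h$, and hence their ratios $r$; see \cite{KK2}. The weights $x^Le^{-x^\theta}$ with $\theta>0$, and the log-normal weights, also belong to P\'olya ensembles \cite[Section 3.2]{KK1}.

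\subsection{Overlaps and determinantal representations}
Let $\Pi_j$ be the spectral projection of $G$ for the eigenvalue $z_j$. The overlaps are $\cO_{j,k}=\Tr(\Pi_j\Pi_k^\dagger)$. Let $\langle\cdot\rangle$ denote expectation given all the eigenvalues, and write their density as $|\Delta_N|^2g$. For $m\in\{1,2\}$ and $m\le k\le N$, the objects of \cite{ATTZ,N1,N2} are
\[
D_{1,m}^{(N,k)}(z_1,\dots,z_k)=\frac{N!}{(N-k)!}\int\langle\cO_{1,m}\rangle\,|\Delta_N|^2g\prod_{j>k}dA(z_j).
\]

Fix $z_1,\dots,z_m$. A \emph{representation of length $R$} is an identity
\begin{equation}\label{rep}
D_{1,m}^{(N,k)}=\sum_{l=1}^RC_l\det\bigl(K_l(z_i,z_j)\bigr)_{i,j=m+1}^k,\qquad m\le k\le N,
\end{equation}
valid for almost all $z_{m+1},\dots,z_k$, with kernels of the form
\begin{equation}\label{kernel}
K_l(z,z')=\sum_{a=0}^{N-m-1}\phi_{l,a}(z)\psi_{l,a}(z').
\end{equation}
The complex constants $C_l$ and the measurable functions $\phi_{l,a},\psi_{l,a}$ may depend on $N,z_1,z_m$ in any way. The number $N-m$ of terms is the number of free eigenvalues, as for any biorthogonal ensemble.

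A kernel is \emph{of polynomial type} if it equals $\omega(z)\omega'(z')$ times a polynomial of degree less than $N-m$ in each of $z$ and $\overline{z'}$. Here $\omega$ and $\omega'$ are arbitrary. The finite $N$ kernels of \cite{ATTZ,N1,N2} are of this type. We define
\begin{align*}
\cN_m&=\text{the least length of a representation with kernels of polynomial type},\\
\cN_m^*&=\text{the least length of a representation with any kernels \eqref{kernel}},
\end{align*}
with the value $\infty$ if there is none.

Both overlaps are values of one polynomial. For $\zeta,\eta\in\C$, put
\begin{gather*}
\Phi_G(\zeta,\eta)=\Tr\bigl[\adj(\zeta-G)\adj(\eta-G)^\dagger\bigr],\\
s=\zeta\overline\eta,\qquad y(z)=(\zeta-z)(\overline\eta-\overline z),\qquad y_k=y(z_k),
\end{gather*}
where $\adj$ is the adjugate. Since $\adj(z_j-G)=\Pi_j\prod_{k\ne j}(z_j-z_k)$, we have
\begin{equation}\label{DPhi}
D_{1,m}^{(N,N)}=(-1)^{m-1}N!\,|\Delta_{N-m}(z_{m+1},\dots,z_N)|^2\,g\,\langle\Phi_G(z_1,z_m)\rangle\prod_{k>m}\epsilon_m(z_k).
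\end{equation}
Here $\epsilon_1=1$ and $\epsilon_2(z)=(\overline z_1-\overline z)(z_2-z)$. Whenever we discuss $D_{1,m}$, we take $(\zeta,\eta)=(z_1,z_m)$. Then $y_1=y_m=0$.

\section{Main results}\label{S3}

We begin with the quenched expectation for an arbitrary weight. Let
\[
u_s(a)=sh(a)-h(a+1)=h(a)(s-r(a)).
\]

\begin{prop}\label{PropQ}
Let $G$ be a P\'olya ensemble with $N\geq3$. There are symmetric functions $\rho_j(s;x_1,\dots,x_j)$, polynomial in $s$, with Mellin transforms
\begin{equation}\label{rhohat}
\widehat\rho_j(s;a_1,\dots,a_j)=\sum_{i=1}^jh(a_i)\prod_{k\ne i}\frac{u_s(a_k)}{a_i-a_k},\qquad 0<\re a_k<N-2.
\end{equation}
For almost every $\boldsymbol z$ and all $\zeta,\eta$, they satisfy
\begin{equation}\label{quenched}
Z_N\,g\,\langle\Phi_G(\zeta,\eta)\rangle=\sum_{\emptyset\ne J\subset\{1,\dots,N\}}\rho_{|J|}\bigl(s;(x_k)_{k\in J}\bigr)\prod_{k\notin J}y_kw(x_k).
\end{equation}
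\end{prop}

When $d<\infty$, this sum can be regrouped into $d$ products. For $\sigma\in\C$ with $Q(\sigma)\neq0$, let $v_\sigma$ be the continuous function with
\begin{equation}\label{vhat}
\widehat v_\sigma(a)=h(a)\,\frac{r(\sigma)-r(a)}{\sigma-a}.
\end{equation}
It is constructed in Section~\ref{S42}. Let $\sigma_1,\dots,\sigma_d$ be the roots of $r(\sigma)=z_1\overline z_m$, and define
\begin{gather*}
\omega_l(z)=\epsilon_m(z)\bigl[y(z)w(|z|^2)+v_{\sigma_l}(|z|^2)\bigr],\qquad
c_l=\frac{1}{r'(\sigma_l)}\prod_{j=1}^mv_{\sigma_l}(x_j),\\
\mathsf M_l=\Bigl(\int z^a\overline z^b\,\omega_l\,dA\Bigr)_{a,b=0}^{N-m-1},\qquad
K_l(z,z')=\omega_l(z)\sum_{a,b}z^a(\mathsf M_l^{-1})_{b,a}\,\overline{z'}^{\,b}.
\end{gather*}

\begin{thm}\label{ThmUpper}
Let $G$ be a P\'olya ensemble with $N\ge3$ and $d<\infty$, and let $m\in\{1,2\}$. For almost every $(z_1,\dots,z_m)$, the matrices $\mathsf M_l$ are invertible, and for $m\le k\le N$,
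\[
D_{1,m}^{(N,k)}=\frac{(-1)^{m-1}}{h(0)\cdots h(N-1)}\sum_{l=1}^dc_l\det\mathsf M_l\,\det\bigl(K_l(z_i,z_j)\bigr)_{i,j=m+1}^k.
\]
\end{thm}

\begin{rem}
For the spherical weight, $v_{\sigma_1}=(1+s)(1+x)w/(n+L)$, and we recover the deformed weight of \cite{N2}. For $m=2$, the constant $c_1$ contains a factor $(1+x_1)(1+x_2)$ that is absent from \cite[Proposition 2.2]{N2}. This factor is forced at $N=2$ by $\cO_{1,1}+\cO_{1,2}=1$, and it does not affect the kernel. For the product of two $3\times3$ Ginibre matrices, the case $k=m=1$ reproduces \cite[Eq.~(52)]{BSV}.
\end{rem}

Our main result is the matching lower bound.

\begin{thm}\label{ThmMain}
Let $m\in\{1,2\}$, and let $G$ be a P\'olya ensemble with $N\ge m+2$. For almost every $(z_1,\dots,z_m)$ with $w(x_1)w(x_m)>0$, the following hold.
\begin{itemize}
\item[(I)] $\cN_m=d$.
\item[(II)] $(d+3)/4\le\cN_m^*\le d$. In particular, $\cN_m^*=1$ if and only if $d=1$, and $\cN^*_m<\infty$ if and only if $r$ is rational.
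\item[(III)] If $r$ is rational and no zero of $r$ differs from a pole of $r$ by an integer, then $\cN_m^*=d$.
\end{itemize}
The lower bounds hold even if \eqref{rep} is required only for $k=N$.
\end{thm}

For $N=m+1$ there is only one free eigenvalue, so the question is empty. Here are three applications.
\begin{enumerate}
\item For a product of $d$ independent induced spherical matrices, $\cN_m=d$.
\item For a product of $d$ independent induced Ginibre matrices, $\cN_m=\cN_m^*=d$.
\item For $w=x^Le^{-x^\theta}$, we have $r(a)=\Gamma(\frac{a+L+2}\theta)/\Gamma(\frac{a+L+1}\theta)$. So $\cN_m=\cN_m^*=1/\theta$ if $1/\theta$ is an integer, and both numbers are infinite otherwise. They are also infinite for log-normal weights.
\end{enumerate}

For a single determinant, the form \eqref{jpdf} need not be assumed.

\begin{cor}\label{CorRigid}
Let $N\ge3$ and let $G$ be bi-unitarily invariant. Suppose that, for some measurable $S\subset(0,\infty)$, its eigenvalues have a density that is positive almost everywhere on $\{x_1,\dots,x_N\in S\}$ and zero elsewhere. Then $D_{1,1}$ has a representation of length one for almost every $z_1$ if and only if a scalar multiple of $G$ or of $G^{-1}$ is a P\'olya ensemble with one of the weights \eqref{classical}.
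\end{cor}

Finally, we show that the obstruction need not disappear as $N\to\infty$. Let $G$ be the product of an induced Ginibre matrix with $L=2$ and an independent $N\times N$ truncation of a Haar unitary matrix of size $N+1$. Then $h(a)\propto\Gamma(a+3)/(a+1)$, so we may take $w(x)=(1+x)e^{-x}$. This is the weight that describes the overlap in the bulk limit of \cite{ATTZ,N2}. The spectrum has radius of order $\sqrt N$, so bounded $z$ is the microscopic regime at the origin. We use the continuous versions of $D_{1,1}^{(N,k)}$.

\begin{thm}\label{ThmLimit}
For this ensemble and every $\zeta\ne0$, there are $\kappa\in(0,1)$ and kernels $K_\pm$ such that, locally uniformly,
\[
\mathbf R_k(\xi_1,\dots,\xi_k):=\lim_{N\to\infty}\frac{D_{1,1}^{(N,k+1)}(\zeta,\xi_1,\dots,\xi_k)}{D_{1,1}^{(N,1)}(\zeta)}
\]
equals $\kappa\det(K_+(\xi_i,\xi_j))+(1-\kappa)\det(K_-(\xi_i,\xi_j))$. Moreover, as $|z|\to\infty$,
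\begin{equation}\label{attract}
\mathbf R_2(z,-z)-\mathbf R_1(z)\mathbf R_1(-z)\sim\frac{16\kappa(1-\kappa)(4+|\zeta|^4)}{|z|^{12}}>0.
\end{equation}
Hence the $\mathbf R_k$ are not the determinants of any Hermitian kernel.
\end{thm}

\section{Finite $N$ analysis: Proofs of Proposition~\ref{PropQ} and Theorem~\ref{ThmUpper}}\label{S4}

\subsection{The Schur form}
Let $G$ be invertible and bi-unitarily invariant. Let $T^0$ be the upper triangular factor, with positive diagonal, in its QR decomposition. Put $T=\operatorname{diag}(e^{i\theta_k})T^0$ with independent uniform angles, and $z_k=T_{kk}$. Let $\nu$ be the law of $T$ multiplied by $b_N\prod_kx_k^{k-N}$.

Suppose that $G$ has a density $\mathsf p$. The Jacobian of the QR decomposition shows that $\nu$ is a multiple of $\mathsf p(T)\,dT$. The Jacobian of the Schur decomposition (see \cite[Remark 2.1]{KK1}) then shows that, for a constant $b_N$ depending only on $N$,
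\begin{equation}\label{schur}
\E F(G;\boldsymbol z)=\int F(T;\boldsymbol z)\,|\Delta_N(\boldsymbol z)|^2\,d\nu
\end{equation}
whenever $F$ is invariant under unitary conjugation of its first argument.

The same identity holds without a density. Indeed, every bi-unitarily invariant law is a mixture of \emph{orbital} laws, that is, laws with fixed singular values. Each orbital law is a weak limit of smooth invariant densities supported in a fixed compact subset of $\mathrm{GL}_N(\C)$. Both sides of \eqref{schur} are linear in the law, and are continuous under such limits if $F$ is continuous.

The diagonal of $T$ is invariant under rotation of each entry, so $\nu$ does not charge $\{\Delta_N=0\}$. If the eigenvalues have the density $|\Delta_N|^2g$, then the diagonal has the density $g$ under $\nu$, and $g$ is a symmetric function of $x_1,\dots,x_N$. We compute $\langle\cdot\rangle$ by conditioning $T^0$ on its diagonal and treating the angles as parameters.

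\begin{lem}\label{LemCluster}
Suppose that the eigenvalues have a density and that $\langle\cO_{1,1}\rangle<\infty$ almost surely. For $\zeta\eta\ne0$, there is a unique expansion
\[
g\,\langle\Phi_G(\zeta,\eta)\rangle=\sum_{J\subset\{1,\dots,N\}}\gamma_J\prod_{k\notin J}y_k
\]
in which the $\gamma_J$ depend only on $\zeta,\eta,x_1,\dots,x_N$. The coefficients are equivariant under permutations, and $\gamma_\emptyset=0$, $\gamma_{\{i\}}=g$.
\end{lem}

\begin{proof}
We have $\adj(\zeta-T)=\sum_j\Pi_j\prod_{k\ne j}(\zeta-z_k)$, so this matrix is conditionally square integrable for almost all angles. It is a polynomial in $\zeta$ and the $e^{i\theta_k}$. Hence, for almost every $\boldsymbol x$, all its coefficients are square integrable, and $\langle\Phi_T\rangle$ is a polynomial in $\zeta,\overline\eta,e^{\pm i\theta_k}$.

Let $T'$ be the leading block of size $N-1$. The last column of $\adj(\zeta-T)$ does not depend on $\theta_N$. The other columns are those of $(\zeta-z_N)\adj(\zeta-T')$, extended by zero. Thus $\Phi_T-y_N\Phi_{T'}$ does not depend on $\theta_N$, and neither does $\Phi_{T'}$.

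As a function of $\theta_N$, therefore, $\langle\Phi_T\rangle$ lies in the span of $1$ and $y_N$, which are linearly independent. By \eqref{schur} it is symmetric in $\boldsymbol z$, so the same is true for each angle. This gives the expansion. Iterating the argument, the coefficient of $y_2\cdots y_N$ is $g$ times the value of $\Phi$ for a $1\times1$ matrix, which is $1$. Hence $\gamma_{\{1\}}+\gamma_\emptyset y_1=g$.
\end{proof}

\begin{lem}\label{LemWard}
If $G$ has a smooth density $\mathsf p$ with compact support in $\mathrm{GL}_N(\C)$, then for distinct $i,j\in J$,
\begin{equation}\label{ward}
(\vartheta_j-\vartheta_i)\gamma_J=(s-x_j)\gamma_{J\setminus\{j\}}-(s-x_i)\gamma_{J\setminus\{i\}}.
\end{equation}
\end{lem}

\begin{proof}
We may take $(i,j)=(1,2)$. Write $T=\left(\begin{smallmatrix}Y&B\\0&X\end{smallmatrix}\right)$ with $Y$ of size $2$. Block inversion gives
\begin{gather*}
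\Phi_T=\Tr\bigl[\adj(\zeta-Y)\,\Xi\,\adj(\eta-Y)^\dagger\bigr]+y_1y_2\Phi_X,\\
\Xi=y_3\cdots y_N\mathbf 1_2+B\adj(\zeta-X)\adj(\eta-X)^\dagger B^\dagger.
\end{gather*}
For an arbitrary $2\times2$ matrix $Y$, integrate $\mathsf p\,\Xi$ over $B$ and the strictly upper triangular part of $X$. Call the result $\mathsf C(Y)$. Invariance of $\mathsf p$ gives $\mathsf C(UYV)=U\mathsf C(Y)U^\dagger$ for unitary $U,V$. So, where the singular values of $Y$ are distinct,
\[
\mathsf C(Y)=\alpha\mathbf 1_2+\beta YY^\dagger,
\]
with smooth functions $\alpha,\beta$ of $\Tr YY^\dagger$ and $\det YY^\dagger$. The same integral of $\mathsf p\,\Phi_X$ also depends on $Y$ only through these two invariants.

Now let $Y$ be triangular with $x_1\ne x_2$, and put $\tau=|Y_{12}|^2$. The invariants are $x_1+x_2+\tau$ and $x_1x_2$. Direct multiplication gives
\[
\Tr\bigl[\adj(\zeta-Y)\mathsf C(Y)\adj(\eta-Y)^\dagger\bigr]=(\alpha+s\beta)\tau+(\alpha+x_1\beta)y_2+(\alpha+x_2\beta)y_1.
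\]
Integrating over $Y_{12}$, we find, up to a constant factor,
\[
g\langle\Phi_G\rangle=\mathcal A+\mathcal B_1y_2+\mathcal B_2y_1+\mathcal Cy_1y_2,
\]
where no coefficient depends on $\theta_1,\theta_2$, and
\[
\mathcal A=\int_0^\infty(\alpha+s\beta)\,\tau\,d\tau,\qquad\mathcal B_i=\int_0^\infty(\alpha+x_i\beta)\,d\tau.
\]
On functions of the two invariants, $\vartheta_2-\vartheta_1$ acts as $(x_2-x_1)\partial_\tau$. An integration by parts yields
\[
(\vartheta_2-\vartheta_1)\mathcal A=(x_1-x_2)\int_0^\infty(\alpha+s\beta)\,d\tau=(s-x_2)\mathcal B_1-(s-x_1)\mathcal B_2.
\]
Comparing the coefficients of $\prod_{k\notin J}y_k$ proves \eqref{ward} for $x_1\neq x_2$. The $\gamma_J$ are smooth, so it holds everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropQ}]
First let the law be as in Lemma~\ref{LemWard}. Under the Mellin transform, $\vartheta_j-\vartheta_i$ becomes $a_i-a_j$. We claim that
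\[
\widehat\gamma_J(\boldsymbol a)=\sum_{l\in J}I_l,\qquad I_l=\int\boldsymbol x^{\boldsymbol a}g\prod_{k\in J\setminus\{l\}}\frac{s-x_k}{a_l-a_k}\,d\boldsymbol x.
\]
This is true for $|J|=1$. By induction, the right side of \eqref{ward} has the transform $\sum_l[(a_l-a_j)-(a_l-a_i)]I_l$, and the claim follows.

Let $\chi=\prod_kx_k^{a_k}e^{i\ell_k\theta_k}$, with distinct $a_k\in\C$ and $\ell_k\in\mathbb Z$. The factors $y_k$ with $k\notin J$ shift only exponents that do not occur in the denominators of $\widehat\gamma_J$. Summing over $J$, we obtain
\begin{equation}\label{master}
\int\chi\,\Phi_T(\zeta,\eta)\,d\nu=\sum_{i=1}^N\int\chi\prod_{k\ne i}\Bigl(y_k+\frac{s-x_k}{a_i-a_k}\Bigr)d\nu.
\end{equation}
By weak continuity, \eqref{master} holds for all orbital laws.

Now let $G$ be a P\'olya ensemble, and let $0<\re a_k<N-2$. The right side of \eqref{master} converges absolutely. Take $\zeta=\eta$, real $a_k$ and $\ell_k=0$, and average over the orbital laws. Since $\Phi_T(\zeta,\zeta)\ge0$, Tonelli's theorem gives $\int\boldsymbol x^{\boldsymbol a}\Phi_T(\zeta,\zeta)\,d\nu<\infty$. We also have $2|\Phi_T(\zeta,\eta)|\le\Phi_T(\zeta,\zeta)+\Phi_T(\eta,\eta)$. So \eqref{master} holds for $G$ by Fubini's theorem, provided the real parts of the $a_k$ are distinct.

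Fix such real parts $\alpha_k=\re a_k$. If $\alpha_i>\alpha_k$, the operator
\begin{equation}\label{hyperbola}
\varphi\longmapsto\int_0^\infty\varphi(\dots,x_ie^{\tau},\dots,x_ke^{-\tau},\dots)\,d\tau
\end{equation}
is bounded on $L^1(\boldsymbol x^{\boldsymbol\alpha}d\boldsymbol x)$, and it multiplies the Mellin transform by $1/(a_i-a_k)$. So for each $J$ there is a function in this space, polynomial in $s$, with the transform \eqref{rhohat} on these vertical lines. By \eqref{master}, the two sides of \eqref{quenched} have the same Fourier--Mellin transform. Hence they agree almost everywhere, and both are polynomials in $\zeta,\overline\eta$.

An expansion in the $y_k$ is unique. Therefore the functions just constructed do not depend on $\boldsymbol\alpha$, and they are symmetric. By H\"older's inequality and continuity, \eqref{rhohat} holds on the whole strip.
\end{proof}

\subsection{Regrouping for a rational ratio}\label{S42}
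Let $I$ be the interior of the convex hull of the essential support of $w$. For any weight and $0<\sigma<N-2$, put
\begin{equation}\label{vdef}
v_\sigma(x)=x^{-\sigma-1}\int_0^x\xi^\sigma(r(\sigma)-\xi)w(\xi)\,d\xi=x^{-\sigma-1}\int_x^\infty\xi^\sigma(\xi-r(\sigma))w(\xi)\,d\xi.
\end{equation}
The two integrals agree by the definition of $r$. Using the first for $x\le r(\sigma)$ and the second for $x\ge r(\sigma)$, we see that $v_\sigma$ is positive on $I$ and zero elsewhere. It satisfies \eqref{vhat} and
\begin{equation}\label{vode}
(\vartheta+\sigma+1)v_\sigma=(r(\sigma)-x)w.
\end{equation}

Let $d<\infty$, with $P=\sum p_l\sigma^l$ and $Q=\sum q_l\sigma^l$. For large real $\sigma$, the first integral in \eqref{vdef} still defines a locally absolutely continuous function satisfying \eqref{vhat} and \eqref{vode}. For it, $\int x^a|v_\sigma|\,dx<\infty$ when $0\le a\le N-2$. By \eqref{vhat}, $Q(\sigma)\widehat v_\sigma(a)$ is a polynomial in $\sigma$ of degree less than $d$. Interpolating at $d$ large values of $\sigma$, we obtain functions $f_l$ with the same regularity and integrability such that
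\[
\mathsf v(\sigma,x):=Q(\sigma)v_\sigma(x)=\sum_{l=0}^{d-1}f_l(x)\sigma^l.
\]
This defines $v_\sigma$ whenever $Q(\sigma)\ne0$, consistently with \eqref{vdef}. Equation \eqref{vode} becomes the following identity of polynomials in $\sigma$:
\begin{equation}\label{system}
(\vartheta+\sigma+1)\mathsf v=(P(\sigma)-xQ(\sigma))w.
\end{equation}
Its leading coefficient gives $f_{d-1}=(p_d-q_dx)w$.

\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
For all but finitely many $s$, the equation $r(\sigma)=s$ has $d$ simple finite roots, and
\[
\frac1{s-r(a)}=c_\infty+\sum_{l=1}^d\frac1{r'(\sigma_l)(\sigma_l-a)}.
\]
The right side of \eqref{rhohat} is $\prod_ku_s(a_k)$ times the divided difference of this function at $a_1,\dots,a_j$. The divided difference of $1/(\sigma-a)$ is $\prod_k1/(\sigma-a_k)$, and $\widehat v_{\sigma_l}(a)=u_s(a)/(\sigma_l-a)$. Hence
\begin{equation}\label{rhosum}
\rho_j=\sum_{l=1}^d\frac1{r'(\sigma_l)}\prod_{k=1}^jv_{\sigma_l}(x_k)\quad(j\ge2),\qquad
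w=c_\infty(s-x)w+\sum_{l=1}^d\frac{v_{\sigma_l}}{r'(\sigma_l)}.
\end{equation}
Both identities are rational in $s$, so the exceptional null set of $\boldsymbol x$ can be chosen independent of $s$.

Put $(\zeta,\eta)=(z_1,z_m)$ in \eqref{quenched}. Only the sets $J\supset\{1,\dots,m\}$ remain. A singleton can occur only for $m=1$, and then the term with $c_\infty$ vanishes because $s=x_1$. Therefore
\begin{equation}\label{products}
Z_N\,g\,\langle\Phi_G(z_1,z_m)\rangle=\sum_{l=1}^dc_l\prod_{k>m}\bigl(y_kw(x_k)+v_{\sigma_l}(x_k)\bigr).
\end{equation}
By \eqref{DPhi}, $D_{1,m}^{(N,N)}$ is a linear combination of the functions $|\Delta_{N-m}|^2\prod_{k>m}\omega_l(z_k)$. If $\mathsf M_l$ is invertible, integrating such a function over $z_{k+1},\dots,z_N$ gives $(N-k)!\det\mathsf M_l\det(K_l(z_i,z_j))_{i,j=m+1}^k$. This is the asserted formula.

To prove invertibility, regard $z_1,\dots,z_m$ and their conjugates as independent variables. Then $\det\mathsf M_l$ is the value at $\sigma=\sigma_l$ of a rational function on the irreducible variety $\{z_1\overline z_m=r(\sigma)\}$. This function is not identically zero. Indeed, for $0<\sigma<N-2$ and $z_1=z_m=\sqrt{r(\sigma)}$, the weight is nonnegative and nontrivial, so the determinant is positive. Its zeros thus project into a proper algebraic subset of the space of the variables $z_j,\overline z_j$. Such a set meets the set where $\overline z_j$ is the conjugate of $z_j$ in a null set.
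\end{proof}

\section{Proof of main results}\label{S5}

\subsection{Reduction to the rank of a kernel}
The \emph{rank} of a measurable kernel is the least $R$ for which it equals $\sum_{l\le R}\phi_l\otimes\psi_l$ almost everywhere. Equivalently, it is the least $R$ for which almost all minors of size $R+1$ vanish. In a shortest representation, the factors are linear combinations of sections of the kernel.

This has the following consequence. Suppose that a kernel on $\C\times\C$ is expanded, in each variable, in finitely many functions that are linearly independent on each circle about the origin, with radial coefficients. Then its rank equals the rank of the block kernel formed by the coefficients.

Assume the hypotheses of Lemma~\ref{LemCluster} and $N\ge m+2$. Fix nonzero $z_1,\dots,z_m$, and write $z=z_{m+1}$, $z'=z_{m+2}$, $x=|z|^2$, $x'=|z'|^2$ and $A=\{1,\dots,m\}$. The coefficient of $\prod_{k>m+2}y_k$ in $g\langle\Phi_G(z_1,z_m)\rangle$ is
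\[
H(z,z')=\gamma_A\,y(z)y(z')+\gamma_{A\cup\{m+1\}}\,y(z')+\gamma_{A\cup\{m+2\}}\,y(z)+\gamma_{A\cup\{m+1,m+2\}}.
\]
It also depends on the parameters $x_{m+3},\dots,x_N$.

\begin{lem}\label{LemRank}
Suppose that \eqref{rep} holds for $k=N$. Then $\rk(|z-z'|^2H)\le4R$ for almost all values of the parameters. If the kernels are of polynomial type, then also $\rk H\le R$.
\end{lem}

\begin{proof}
For $k=N$, each determinant in \eqref{rep} equals $\det(\phi_{l,a}(z_i))\det(\psi_{l,a}(z_i))$. Fix all variables except $z$ and $z'$. Each factor then has the form $\alpha(z)\beta(z')-\beta(z)\alpha(z')$, so their product has rank at most $4$. Multiplication by nonvanishing functions of one variable preserves the rank. By \eqref{DPhi}, the kernel $|z-z'|^2g\langle\Phi_G\rangle$ has rank at most $4R$.

For a kernel of polynomial type, the determinant is a multiple of $|\Delta_{N-m}|^2\prod_k\omega(z_k)\omega'(z_k)$. In that case $g\langle\Phi_G\rangle$ itself has rank at most $R$.

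A minor of size $q$ of either kernel is a polynomial in $y_{m+3},\dots,y_N$, of degree at most $q$ in each. If it vanishes for almost all angles, it is the zero polynomial. Its coefficient of $\prod_{k>m+2}y_k^q$ is the corresponding minor of $|z-z'|^2H$, respectively of $H$.
\end{proof}

\begin{lem}\label{LemThree}
We have $\rk(|z-z'|^2H)\ge\rk H$. If $\gamma_A\ne0$ for almost all $(x,x')\in S\times S$, where $S$ has positive measure, then $\rk(|z-z'|^2H)\ge\rk H+3$.
\end{lem}

\begin{proof}
Put $t=\overline\eta z+\zeta\overline z$ and $u=\overline\eta z-\zeta\overline z$, and define $t',u'$ in the same way. Then $y(z)=s+x-t$, so
\[
H=H_{00}+H_{10}t+H_{01}t'+H_{11}tt',
\]
with radial coefficients and $H_{11}=\gamma_A$. Moreover,
\[
2s|z-z'|^2H=E+uu'H,\qquad E=\bigl(2s(x+x')-tt'\bigr)H.
\]
The functions $1,t,t^2,u,ut$ are linearly independent on each circle. Hence $\rk(|z-z'|^2H)=\rk E+\rk H$. In computing $\rk E$, we may treat $t,t'$ as free complex variables.

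It remains to find a nonzero $3\times3$ minor of $E$ for almost all choices of squared radii in $S$. Denote these by $\xi_1,\xi_2,\xi_3$ for the rows and $\xi_1',\xi_2',\xi_3'$ for the columns, and put $b_{ij}=2s(\xi_i+\xi_j')$. Given $t_1\ne0$, choose
\[
t_2'=b_{12}/t_1,\qquad t_3'=b_{13}/t_1,\qquad t_2=b_{23}/t_3'.
\]
The three entries above the diagonal then vanish. We have $t_2t_2'=\lambda:=b_{12}b_{23}/b_{13}$, and the middle entry is
\[
(b_{22}-\lambda)\bigl(H_{00}+\lambda H_{11}+H_{10}t_2+\lambda H_{01}/t_2\bigr),
\]
with the coefficients evaluated at $(\xi_2,\xi_2')$. Since $\lambda$ is a nonconstant M\"obius function of $\xi_1$, almost every choice has $\lambda\ne b_{22}$ and $H_{00}+\lambda H_{11}\ne0$. So the middle entry is nonzero for all but finitely many $t_1$. For all but finitely many $t_1$, the other two diagonal entries are nonzero polynomials in the free variables $t_1'$ and $t_3$, because $H_{11}\ne0$. Thus the minor does not vanish identically.
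\end{proof}

For a P\'olya ensemble, \eqref{quenched} identifies the coefficients as $\gamma_J=Z_N^{-1}\rho_{|J|}\prod_{k\notin J}w(x_k)$. From now on we take the parameters in $\{w>0\}$.

The hypothesis of Lemma~\ref{LemThree} holds with $S=\{w>0\}$, for almost all $x_1,x_m\in S$. For $m=1$ this is clear, since $\rho_1=w$. For $m=2$ and $x_1>x_2$, equations \eqref{rhohat} and \eqref{hyperbola} give
\[
\rho_2(x_1,x_2)=\int_0^\infty(x_1e^\tau-x_2e^{-\tau})\,w(x_1e^\tau)w(x_2e^{-\tau})\,d\tau.
\]
By the Lebesgue density theorem, this is positive for almost all such $x_1,x_2\in S$. The case $x_1<x_2$ follows by symmetry.

Parts (I) and (II) of Theorem~\ref{ThmMain} will therefore follow from Theorem~\ref{ThmUpper} and the two lemmas, once we prove that, for almost all $z_1,\dots,z_m$ with $w(x_1)w(x_m)>0$,
\begin{equation}\label{goal}
\rk H=d.
\end{equation}

\subsection{Proof of Theorem~\ref{ThmMain} for $d=\infty$}
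We use the following classical observation. Suppose that the kernel
\[
\mathcal L_F(a,b)=\frac{F(a)-F(b)}{a-b},
\]
with $a$ and $b$ in two disjoint intervals, has finite rank. Then there is a nontrivial relation $\sum_l\beta_l\mathcal L_F(a,b_l)=0$ among its columns. Solving for $F(a)$ shows that $F$ is rational on the first interval, apart from finitely many points.

Suppose that $H$ has finite rank. Then so does $\rho_{m+2}$ as a kernel in its last two variables, and so does its Mellin transform in these variables. Let $u_s(a)F(a)$ be the Mellin transform of $\rho_{m+1}$ in its last variable. By \eqref{rhohat}, the transform of $\rho_{m+2}$ in its last two variables is
\[
u_s(a)u_s(b)\,\mathcal L_F(a,b).
\]
Hence $\mathcal L_F$ has finite rank, and $F$ is rational. We show that, if this happens on a set of positive measure, then $r$ is rational.

\smallskip
\textbf{(1) Off-diagonal case.} In \eqref{rhohat} with $j=3$, the coefficient of $s^2$ vanishes, so $\rho_3$ is affine in $s$. At $s=r(a_3)$ only the term $i=3$ survives. By \eqref{vhat}, the transform of $\rho_3$ in its last variable then equals $h(a)v_a(x_1)v_a(x_2)$, where $a=a_3$. Therefore
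\[
F=F_s(a)=\frac{v_a(x_1)v_a(x_2)}{s-r(a)}+B(a),
\]
where $B$ does not depend on $s$. The numerator is positive for $x_1,x_2\in I$. For three distinct values $s,s',s''$,
\[
\frac{F_s-F_{s'}}{F_s-F_{s''}}=\frac{(s'-s)(s''-r)}{(s''-s)(s'-r)}.
\]
If $r$ is not rational, then for fixed $x_1,x_2$ at most two values of $s$ make $F_s$ rational. Since $s=z_1\overline z_2$ runs over a circle, \eqref{goal} follows.

\smallskip
\textbf{(2) Diagonal case.} Now $s=x_1$, and we write $x$ for this number. By \eqref{rhohat} and \eqref{vhat},
\[
F=F_x(a)=\frac{v_a(x)}{x-r(a)}.
\]
Suppose that $\rk\mathcal L_{F_x}\le R$ for all $x$ in a set $\Omega\subset I$ of positive measure. Choose $x\in\Omega$ that is an accumulation point of $\Omega$ and a Lebesgue point of $w$. Restrict $a$ to a compact interval on which $r(a)\ne x$.

By \eqref{vdef}, $F_x(a)$ is differentiable in $x$ at this point, for every $a$. The kernel $\mathcal L_{\vartheta F_x}$ is a pointwise limit of difference quotients along $\Omega$, each of rank at most $2R$. So both $F_x$ and $\vartheta F_x$ are rational in $a$. Equation \eqref{vode} reads
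\[
xF_x=(r(a)-x)\bigl[(\vartheta+a+1)F_x+w(x)\bigr].
\]
The left side is nonzero, so we can solve for $r$ and find that it is rational. This contradiction proves \eqref{goal}.\qed

\subsection{Proof of Theorem~\ref{ThmMain} for $d<\infty$}
By \eqref{products}, $H$ is a nonzero multiple of
\begin{equation}\label{Hsum}
\sum_{l=1}^dc_l\,W_l(z)W_l(z'),\qquad W_l=yw+v_{\sigma_l}.
\end{equation}
The $v_{\sigma_l}$ are linearly independent, since their transforms are $u_s(a)/(\sigma_l-a)$. Separating the part that depends on the angle, we see that the $W_l$ are linearly independent too. Thus $\rk H$ is the number of nonzero $c_l$.

For $m=2$, the polynomials $\mathsf v(\cdot,x_1)$ and $\mathsf v(\cdot,x_2)$ are nonzero when $x_1,x_2\in I$. So all the $c_l$ are nonzero except for finitely many $s$. For $m=1$, the roots $\sigma_l$ are tied to $x_1$, and we need the next lemma.

\begin{lem}\label{LemNonzero}
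For almost every $x$ with $w(x)>0$, we have $\mathsf v(\sigma,x)\ne0$ at every root of $r(\sigma)=x$.
\end{lem}

\begin{proof}
Eliminating $w$ from \eqref{system} gives the linear system
\[
\vartheta f_l=-f_l-f_{l-1}+\frac{p_l-q_lx}{p_d-q_dx}\,f_{d-1},\qquad0\le l<d,\quad f_{-1}=0.
\]
Its singular points lie in $\Sigma=\{0,\infty,p_d/q_d\}$, so the $f_l$ are analytic away from $\Sigma$. For any local solution, we define $\mathsf v=\sum f_l\sigma^l$ and $w=f_{d-1}/(p_d-q_dx)$; these satisfy \eqref{system}. A nonzero solution has $w\not\equiv0$, as one sees by descending induction on $l$.

If the lemma fails, then some nonzero local solution satisfies
\begin{equation}\label{vanish}
\mathsf v(\sigma,r(\sigma))=0
\end{equation}
on an open set of $\sigma$. This property persists under analytic continuation along every path in the $\sigma$-plane that avoids the finite set $r^{-1}(\Sigma)$.

Suppose first that $p_d\ne0$. Then $x=0$ is a regular singular point. Let $\sigma_0$ be a zero of $P$ with the largest real part, and let $e$ be its multiplicity. Near $\sigma_0$, the solutions satisfying \eqref{vanish} form a nonzero space. This space is invariant under continuation around $\sigma_0$, which winds $e$ times around $x=0$. Take an eigenvector of this continuation. It is given by convergent series without logarithms,
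\[
w=\sum_{\lambda\in\lambda_0+e^{-1}\mathbb Z_{\ge0}}w_\lambda x^\lambda,\quad w_{\lambda_0}\ne0,\qquad
\mathsf v=\sum_\lambda\frac{P(\sigma)w_\lambda-Q(\sigma)w_{\lambda-1}}{\sigma+\lambda+1}\,x^\lambda,
\]
where the second formula follows from \eqref{system}. Each coefficient of $\mathsf v$ is a polynomial in $\sigma$. For $\lambda=\lambda_0$, this gives $P(-\lambda_0-1)=0$. By the choice of $\sigma_0$, we get $\re(\sigma_0+\lambda_0+1)\ge0$.

Substituting $x=r(\sigma)$ and dividing by $Q(\sigma)r(\sigma)^{\lambda_0+1}$ turns \eqref{vanish} into
\begin{equation}\label{series}
\sum_\lambda\frac{w_\lambda\,r(\sigma)^{\lambda-\lambda_0}}{(\sigma+\lambda+1)(\sigma+\lambda+2)}=0.
\end{equation}
Let $\sigma\to\sigma_0$. The term $\lambda=\lambda_0$ stays away from zero. All other denominators are uniformly bounded away from zero, so the sum of the other terms tends to zero. This is a contradiction.

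If $p_d=0$, then $q_d\ne0$ and $x=\infty$ is a regular singular point. Let $\sigma_0$ be a zero of $Q$ with the smallest real part, of multiplicity $e$. The exponents of $w$ now lie in $\lambda_0-e^{-1}\mathbb Z_{\ge0}$. The coefficient of $x^{\lambda_0+1}$ in $\mathsf v$ gives $Q(-\lambda_0-2)=0$, so $\re(\sigma_0+\lambda_0+2)\le0$. Then \eqref{series} leads to the same contradiction.
\end{proof}

This proves \eqref{goal}, and with it (I) and (II).

For (III), work on an interval that avoids $\Sigma$ and on which $w\not\equiv0$. By \eqref{system}, $w$ is annihilated by the hypergeometric operator
\[
P(-\vartheta-1)-xQ(-\vartheta-2),
\]
which has order $d$. We use the known fact that this operator is irreducible over $\C(x)$ if no zero of $P$ differs from a zero of $Q$ by an integer \cite[Section 3.2]{Katz}. Thus $w$ satisfies no linear differential equation over $\C(x)$ of order less than $d$.

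The $\C(x)$-span of the $f_l$ contains $w$ and is stable under $\vartheta$, so it has dimension $d$. The $v_{\sigma_l}$ form another basis of it. Taking Fourier modes shows that they are linearly independent over $\C(z,\overline z)$.

Write $w=\sum_l\beta_l(x)v_{\sigma_l}$ with $\beta_l\in\C(x)$. The matrix expressing the $W_l$ through the $v_{\sigma_l}$ has determinant $1+y\sum_l\beta_l$. This is not identically zero, because $y$ depends on the angle. Consequently, the $4d$ functions $W_l,\ zW_l,\ \overline zW_l,\ |z|^2W_l$ are linearly independent over $\C$. By \eqref{Hsum}, $\rk(|z-z'|^2H)=4d$. Lemma~\ref{LemRank} now gives $\cN_m^*\ge d$.\qed

\subsection{Proof of Corollary~\ref{CorRigid}}
The weights \eqref{classical} have $d=1$, and scaling and inversion preserve $d$. So the condition is sufficient by Theorem~\ref{ThmUpper}.

Conversely, suppose that a representation of length one exists. Then $\langle\cO_{1,1}\rangle$ is finite almost surely, and Lemma~\ref{LemCluster} applies, with $\gamma_{\{1\}}=g$. Lemmas~\ref{LemRank} and~\ref{LemThree} give $\rk H\le1$. In particular, $g$ has rank one in $(x_2,x_3)$ for almost all values of the other variables in $S$. By symmetry, every mixed second difference of $\log g$ vanishes almost everywhere on $S^N$. Hence $g$ is proportional to $\prod_kw(x_k)$ for some $w$. Theorem~\ref{ThmMain}(II) then gives $d=1$.

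Normalise $Q$ to be positive on $(0,N-2)$. Since $r$ is increasing, $\delta=p_1q_0-p_0q_1>0$. The function $f_0=(p_1-q_1x)w$ equals $Q(\sigma)v_\sigma$, so it is positive on $I$ and zero elsewhere. By \eqref{system},
\[
\vartheta f_0=\Bigl(\frac{p_0-q_0x}{p_1-q_1x}-1\Bigr)f_0.
\]
Uniqueness for this equation shows that $I=\{x>0:p_1>q_1x\}$. Integrating, we find on $I$, for some $L$,
\[
w\propto
\begin{cases}
x^Le^{-q_0x/p_1},&q_1=0,\\
x^Le^{-p_0/(|q_1|x)},&p_1=0,\\
x^L(p_1-q_1x)^{\delta/(p_1q_1)-1},&p_1q_1\ne0.
\end{cases}
\]
The first two are the Ginibre weight and its inverse. The third is spherical for $p_1>0>q_1$, truncated unitary for $p_1,q_1>0$, and inverse truncated unitary for $p_1,q_1<0$.\qed

\subsection{Proof of Theorem~\ref{ThmLimit}}
Here $h(a)=(a+2)\Gamma(a+1)$ and $r(a)=a+2-1/(a+2)$. With $s=|\zeta|^2$, the two roots are given by
\[
\frac1{\sigma_\pm+2}=\lambda_\pm:=\frac{-s\pm\sqrt{s^2+4}}2,\qquad 0<\lambda_+<1,\quad\lambda_-=-s-\lambda_+<-1.
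\]
By \eqref{vhat}, $v_{\sigma_\pm}=(1+x+\lambda_\pm)e^{-x}$. The data in Theorem~\ref{ThmUpper} are thus
\[
c_\pm=e^{-s}\,\frac{1+1/\lambda_\pm}{1+\lambda_\pm^2}>0,\qquad\omega_\pm=(V+\lambda_\pm)e^{-|z|^2},
\]
where
\[
V(z)=(1+|z|^2)(1+|z-\zeta|^2)=|1+\overline z(z-\zeta)|^2+s.
\]
A two-term formula of a similar kind appears for second moments of Ginibre overlaps in \cite{BD}.

\smallskip
\textbf{(1) Convergence.} Consider the Fock space of entire functions in $L^2(e^{-|z|^2}dA)$, with inner product $(\cdot,\cdot)$. Let $\mathsf T$ be the Toeplitz operator with symbol $V$, defined by closing its quadratic form on the polynomials.

For a polynomial $\psi$, the function $\overline z\psi-\psi'$ is orthogonal to the Fock space and has norm $\|\psi\|$. We also have $\|(z-\zeta)\phi\|^2=\|\phi\|^2+\|\phi'-\overline\zeta\phi\|^2$ for a polynomial $\phi$. Taking $\psi=(z-\zeta)\phi$, we get $\|\phi+\overline z\psi\|\ge\|\psi\|\ge\|\phi\|$. Hence $\mathsf T\ge1+s$, and
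\[
\mathsf T+\lambda_\pm\ge1-\lambda_+>0.
\]
In particular, $\det\mathsf M_\pm>0$, so the formula of Theorem~\ref{ThmUpper} extends by continuity to all $\zeta\ne0$.

Since $V\asymp1+|z|^4$, the forms of $\mathsf T+\lambda_\pm$ are comparable to that of the operator $z^j\mapsto(j+1)^2z^j$. So the inverses $(\mathsf T+\lambda_\pm)^{-1}$ are of trace class. Let $\mathsf T_N$ be the compression of $\mathsf T$ to the polynomials of degree at most $N-2$. By the variational formula for the inverse, the operators $(\mathsf T_N+\lambda_\pm)^{-1}$, extended by zero, increase to $(\mathsf T+\lambda_\pm)^{-1}$. They therefore converge in trace norm. It follows that
\[
\frac{\det\mathsf M_+}{\det\mathsf M_-}=\det\bigl(1+(\lambda_+-\lambda_-)(\mathsf T_N+\lambda_-)^{-1}\bigr)
\]
converges to a limit in $[1,\infty)$. Put $e_z(\xi)=e^{\xi\overline z-|z|^2/2}$. Up to a factor that cancels in determinants, the two kernels converge locally uniformly to
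\[
K_\pm(z,z')=(V(z)+\lambda_\pm)\bigl((\mathsf T+\lambda_\pm)^{-1}e_{z'},e_z\bigr).
\]
This proves the first assertion, with $\kappa/(1-\kappa)=\lim c_+\det\mathsf M_+/(c_-\det\mathsf M_-)$.

\smallskip
\textbf{(2) Large distances.} Put $\mathsf S=\mathsf T-V(z)$ and $\mu_j=(\mathsf S^je_z,e_z)$. The unitary translation of the Fock space that takes $e_z$ to $1$ takes $\mathsf S$ to the Toeplitz operator with symbol $V(z+\xi)-V(z)$. This is a polynomial of degree four in $\xi,\overline\xi$. Its linear coefficients have modulus $2|z|^3+O(|z|^2)$, and its other coefficients are $O(|z|^2)$. Hence
\[
\|\mathsf S^je_z\|=O(|z|^{3j}),\qquad\mu_1=4|z|^2+O(|z|),\qquad\mu_2=4|z|^6+O(|z|^5).
\]
Let $b_\pm=V(z)+\lambda_\pm=|z|^4+O(|z|^3)$. The inverses $(\mathsf T+\lambda_\pm)^{-1}$ are bounded, so for each fixed $q$ the resolvent expansion gives, in norm,
\begin{equation}\label{resolvent}
b_\pm(\mathsf T+\lambda_\pm)^{-1}e_z=\sum_{j<q}\Bigl(-\frac{\mathsf S}{b_\pm}\Bigr)^je_z+O(|z|^{4-q}).
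\end{equation}
Take $q=11$, pair with $e_z$, and subtract the two expansions. The terms with $j\ge3$ contribute $O(|z|^{-7})$. Therefore
\begin{align*}
\delta(z):=K_+(z,z)-K_-(z,z)&=(\lambda_+-\lambda_-)\Bigl(\frac{\mu_1}{V(z)^2}-\frac{2\mu_2}{V(z)^3}\Bigr)+O(|z|^{-7})\\
&=-\frac{4\sqrt{4+s^2}}{|z|^6}+O(|z|^{-7}).
\end{align*}

On the other hand, $(\mathsf S^je_z,e_{-z})$ is a polynomial in $z,\overline z$ times $e^{-2|z|^2}$. By \eqref{resolvent}, $K_\pm(z,-z)$ decays faster than every power of $|z|$. Finally,
\begin{align*}
\mathbf R_2(z,z')-\mathbf R_1(z)\mathbf R_1(z')={}&\kappa(1-\kappa)\delta(z)\delta(z')-\kappa K_+(z,z')K_+(z',z)\\
&-(1-\kappa)K_-(z,z')K_-(z',z),
\end{align*}
which gives \eqref{attract}. By continuity, the left side is positive on an open set. For a Hermitian kernel $K$ it would equal $-|K(z,z')|^2\le0$.\qed

\section{Concluding remarks}\label{S6}

In this note, we identified the degree of $h(a+1)/h(a)$ as the exact number of determinants of polynomial type needed for the overlaps of a P\'olya ensemble. We close with three questions that we have not settled.
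\begin{enumerate}
\item If a zero and a pole of $r$ differ by an integer, we have only proved $(d+3)/4\le\cN_m^*\le d$. This happens, for example, for products of spherical matrices with integer parameters. We do not know whether $\cN_m^*$ can be smaller than $d$.
\item Theorem~\ref{ThmLimit} excludes Hermitian kernels in one scaling limit. It does not exclude non-Hermitian kernels there, and it makes no claim about the bulk or the edge.
\item It would be natural to count the Pfaffians needed for real and quaternionic bi-invariant ensembles. This requires a replacement for the identity \eqref{ward}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ATTZ} G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, On the determinantal structure of conditional overlaps for the complex Ginibre ensemble, \emph{Random Matrices Theory Appl.} 9 (2020), 2050015.

\bibitem{BNST} S. Belinschi, M. A. Nowak, R. Speicher and W. Tarnowski, Squared eigenvalue condition numbers and eigenvector correlations from the single ring theorem, \emph{J. Phys. A} 50 (2017), 105204.

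\bibitem{BD} P. Bourgade and G. Dubach, The distribution of overlaps between eigenvectors of Ginibre matrices, \emph{Probab. Theory Related Fields} 177 (2020), 397--464.

\bibitem{Bou} P. Bousseyroux, A rank-two spherical transform for eigenvector and singular-vector overlaps, arXiv:2609.22334.

\bibitem{BSV} Z. Burda, B. J. Spisak and P. Vivo, Eigenvector statistics of the product of Ginibre matrices, \emph{Phys. Rev. E} 95 (2017), 022134; arXiv:1610.09184.

\bibitem{CM} J. T. Chalker and B. Mehlig, Eigenvector statistics in non-Hermitian random matrix ensembles, \emph{Phys. Rev. Lett.} 81 (1998), 3367--3370.

\bibitem{D1} G. Dubach, On eigenvector statistics in the spherical and truncated unitary ensembles, \emph{Electron. J. Probab.} 26 (2021); arXiv:1908.06713.

\bibitem{D2} G. Dubach, Explicit formulas concerning eigenvectors of weakly non-unitary matrices, arXiv:2111.12517.

\bibitem{EP} B. Eynard and A. Prats Ferrer, 2-matrix versus complex matrix model, integrals over the unitary group as triangular integrals, \emph{Comm. Math. Phys.} 264 (2006), 115--144.

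\bibitem{Katz} N. M. Katz, \emph{Exponential Sums and Differential Equations}, Annals of Mathematics Studies 124, Princeton University Press, 1990.

\bibitem{KK1} M. Kieburg and H. K\"osters, Exact relation between singular value and eigenvalue statistics, \emph{Random Matrices Theory Appl.} 5 (2016), 1650015; arXiv:1601.02586.

\bibitem{KK2} M. Kieburg and H. K\"osters, Products of random matrices from polynomial ensembles, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55 (2019), 98--126.

\bibitem{L} K. L\"owner, \"Uber monotone Matrixfunktionen, \emph{Math. Z.} 38 (1934), 177--216.

\bibitem{N1} K. Noda, Determinantal structure of the conditional expectation of the overlaps for the induced Ginibre unitary ensemble, arXiv:2310.15362.

\bibitem{N2} K. Noda, Determinantal structure of the overlaps for induced spherical unitary ensemble, arXiv:2312.12690.

\bibitem{NT} M. A. Nowak and W. Tarnowski, Probing non-orthogonality of eigenvectors in non-Hermitian matrix models: diagrammatic approach, arXiv:1801.02526.

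\bibitem{O} M. Osman, Universality for diagonal eigenvector overlaps of non-Hermitian random matrices, arXiv:2409.16144.

\end{thebibliography}
\end{document}
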